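# Target Levels, Group Fairness and Strategic Improvement: Tight Simultaneous Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker can encourage individuals to improve by announcing a few target levels. However, individuals settle for the closest target within reach, so a target that helps one group may remove the incentives of another. Ahmadi, Beyhaghi, Blum and Naggita showed that $k\ge g$ targets can give each of $g$ groups an $\Omega(1/g^3)$ fraction of the improvement it would obtain if all $k$ targets were chosen for it. They also showed that more than $1/g$ is impossible, and left the gap as an open problem. In this paper, we close it. We first give a deterministic polynomial time algorithm that guarantees a fraction $1/(18g)$. When the individuals' capacities to improve differ by a factor of up to $\kappa$, the same algorithm achieves the optimal order $\Theta(1/(g\kappa))$. Then, for a common capacity, we find the leading constant: the optimal fraction is $(1-o(1))\lfloor k/g\rfloor/k$ as $g$ grows, uniformly in $k$. Without a limit on the number of targets, it is $1/g-1/(2g^2)+O(g^{-3})$. Finally, we show that targets with a guarantee of optimal order can be learned from a number of samples per group that is nearly linear in $k$.

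## 1 Introduction

Schools set proficiency levels, employers set promotion criteria, and lenders publish the scores that unlock better terms. In each case, people read the thresholds and decide how much effort to invest. A growing literature on strategic machine learning therefore evaluates a decision rule by the improvement it induces (Kleinberg and Raghavan, 2019; Haghtalab et al., 2020).

When the population consists of several groups, a rule that maximizes total improvement may leave some of them with no incentive at all. Ahmadi et al. (2023) studied this issue in a model where a decision maker places $k$ targets on a skill scale and each individual moves to the closest target above her, if she can reach it. They asked what fraction of its own optimum every group can be guaranteed at once. There are two obstacles. The groups compete for the $k$ targets, and the targets interfere, since a target placed just above an individual lets her succeed with almost no effort. Each obstacle alone costs a factor $g$.

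For individuals with a common capacity, Ahmadi et al. obtained the fraction $1/(16g^3)$. Against the weaker benchmark in which a group has only $\lceil k/g\rceil$ targets to itself, they obtained $\Omega(1/g^2)$. Their upper bound is $1/g$ in both cases, and they posed these gaps as an open problem in their Section 7.3. To our knowledge, the bounds have not been improved since. Appendix A discusses further related work and the origin of the techniques we use.

**Our contributions.** We show that the losses from competition and interference do not multiply. First, we give a deterministic algorithm that guarantees a fraction $\lfloor k/g\rfloor/(9k)\ge 1/(18g)$, which closes both gaps. The algorithm also handles overlapping groups, unequal entitlements and unequal capacities. For the latter, it was known that no guarantee depending only on $g$ exists, and we determine the optimal dependence on the ratio between capacities. Then, we show that the factor $9$ can be replaced by $1+o(1)$ as $g$ grows, which is optimal. Thus, asymptotically, interference adds nothing to the cost of dividing the targets. We also show that exactly $1/g$ can never be guaranteed for $g\ge2$, and we find the second order term when targets are unlimited. Finally, we give a multiplicative guarantee for learning the targets from samples.

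## 2 Problem Formulation

We follow the model of Ahmadi et al. (2023). There are $n$ individuals, who belong to nonempty groups $G_1,\dots,G_g$. Individual $i$ has an initial level $p_i\in\mathbb R$ and a capacity $\Delta_i$. After rescaling, $\Delta_i\in[1,\kappa]$, where $\kappa=1$ is the *common capacity* model. We say that $i$ can *reach* a point $z$ if $0<z-p_i\le\Delta_i$.

Given a finite set of targets $T\subset\mathbb R$, individual $i$ moves to the smallest target $\tau$ she can reach and improves by $b_i(T)=\tau-p_i$. In that case, we call her *served*. If she can reach no target, then $b_i(T)=0$. The welfare of group $\ell$ and its benchmark are
$$
\mathrm{SW}_\ell(T)=\sum_{i\in G_\ell}b_i(T),\qquad \mathrm{OPT}_\ell=\max_{|T|\le k}\mathrm{SW}_\ell(T).
$$
Our goal is to determine the best simultaneous guarantee,
$$
\alpha(g,k,\kappa)=\inf_{\text{instances}}\ \max_{|T|\le k}\ \min_{\ell}\ \frac{\mathrm{SW}_\ell(T)}{\mathrm{OPT}_\ell}.
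$$
We write $\alpha(g,k)$ when $\kappa=1$, and $k=\infty$ when targets are unlimited.

A set $T^*_\ell$ of at most $k$ targets attaining $\mathrm{OPT}_\ell$ can be computed in time $O(n^3)$ (Ahmadi et al., 2023, Theorem 1). We fix one for each group and define a probability distribution over $G_\ell$ by $\nu_\ell(i)=b_i(T^*_\ell)/\mathrm{OPT}_\ell$, with $\nu_\ell(i)=0$ for $i\notin G_\ell$. Since $b_i(T_\ell^*)\le\kappa$, every $T$ and every $A\subseteq G_\ell$ satisfy
$$
\sum_{i\in A}b_i(T)\ \ge\ \frac{\mathrm{OPT}_\ell}{\kappa}\sum_{i\in A}\nu_\ell(i)\,b_i(T). \tag{1}
$$

**Remarks.** Our positive results allow groups to overlap, while our negative results use disjoint groups. If levels and capacities are integers, the targets can be made integers too, because rounding every target up decreases no improvement. Running times refer to rational inputs.

## 3 Finding targets with a guarantee of optimal order

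In this section, we determine $\alpha(g,k,\kappa)$ up to a universal constant. We start with the limits that any method faces. The first reflects competition. The second reflects interference and combines Examples 1 and 4 of Ahmadi et al. (proven in Appendix B.1):

**Theorem 1.** *For all $g\ge2$ and $k\ge 1$,*
$$\alpha(g,k,\kappa)\le\min\left\{\frac{\lfloor k/g\rfloor}{k},\ \frac1{(g-1)\kappa}\right\}.$$

To match these limits, we add targets in increasing order, so that a new target never takes individuals away from one added before. The procedure receives a set $Z$ of candidates and a set $T_0$ of reserved targets. For each group, it also receives a subset $H_\ell\subseteq G_\ell$, a quota $r_\ell$ and a threshold $\theta_\ell>0$.

> **Algorithm 1 (Sweep).** Set $T\leftarrow T_0$. For each $z\in Z\setminus T_0$, in increasing order:
>
> 1. For each $\ell$, let $m_\ell(z)$ be the sum of $z-p_i$ over all $i\in H_\ell$ who can reach $z$ and satisfy $T\cap(p_i,z)=\emptyset$.
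> 2. If some group $\ell$ has been charged fewer than $r_\ell$ times and has $m_\ell(z)\ge\theta_\ell$, add $z$ to $T$ and charge it to one such group.
>
> Return $T$.

The output has at most $|T_0|+\sum_\ell r_\ell$ targets and satisfies the following dichotomy (proven in Appendix B.2):

**Proposition 2.** *Let $U_\ell$ be the set of members of $H_\ell$ who are not served by the output. For each group with $r_\ell\ge1$, at least one of the following holds.*

*(a) Group $\ell$ is charged for $r_\ell$ targets, and the members of $H_\ell$ who move to them improve by at least $r_\ell\theta_\ell$ in total.*

*(b) For every $z\in Z$, the sum of $z-p_i$ over all $i\in U_\ell$ who can reach $z$ is less than $\theta_\ell$.*

We draw the candidates from a shifted lattice. The *lattice sweep with shift $s$* is Algorithm 1 with $T_0=\emptyset$, $H_\ell=G_\ell$, $\theta_\ell=\mathrm{OPT}_\ell/(9k)$ and
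$$
Z=\Big\{z\in s+\tfrac12\mathbb Z\ :\ t-\tfrac12<z\le t+\tfrac12\ \text{ for some } t\in\textstyle\bigcup_\ell T^*_\ell\Big\}.
$$
With this choice, a group that does not use up its quota is already served for the most part (proven in Appendix B.3):

**Proposition 3.** *In the lattice sweep with any shift, alternative (b) implies $\nu_\ell(U_\ell)\le1/3$.*

This is why the two losses do not multiply. A group in case (a) pays for competition, but nothing interferes with its targets. A group in case (b) is mostly served, so it pays only for interference, and a suitable shift limits that loss for all groups at once. This gives our first main result (proven in Appendix B.4):

**Theorem 4.** *Let $r_1,\dots,r_g$ be positive integers with $\sum_\ell r_\ell\le k$. For some $s\in\{p_1,\dots,p_n\}$, the lattice sweep returns a set $T$ of at most $k$ targets such that*
$$
\mathrm{SW}_\ell(T)\ge\frac{r_\ell}{9\kappa k}\,\mathrm{OPT}_\ell\qquad\text{for every }\ell .
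$$
*In particular, for all $k\ge g\ge2$,*
$$
\frac1{18g\kappa}\le\alpha(g,k,\kappa)\le\frac1{(g-1)\kappa}.
$$

The guarantee also holds against the smaller benchmark with $\lceil k/g\rceil$ targets. The instance behind the upper bound $1/((g-1)\kappa)$ needs only one target per benchmark, so the optimal order is the same there. Finally, the algorithm computes the sets $T^*_\ell$ and runs $n$ sweeps over at most $2g\min\{k,n\}$ candidates each, so it is deterministic and takes polynomial time.

## 4 Finding targets with the optimal leading constant

From now on, we assume a common capacity. Since a lottery over the sets $T^*_\ell$ gives each group a fraction $1/g$ in expectation, one may hope that a single set can do the same when targets are plentiful. This is false (proven in Appendix B.5):

**Proposition 5.** *For all $g\ge2$ and $1\le k\le\infty$, we have $\alpha(g,k)\le\frac{2g-1}{2g^2-1}<\frac1g$. Moreover, no average improvement larger than $\frac1g-\frac1{2g^2}$ can be guaranteed to every group.*

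To approach this bound, we need sharp control of interference. Let $h_i(s)\in(0,1]$ be the distance from $p_i$ to the first point of the grid $s+\mathbb Z$ strictly above it. The following proposition bounds the measure of the bad shifts (proven in Appendix B.6):

**Proposition 6.** *Let $\lambda$ be a probability distribution over the individuals, let $\sigma,q\in(0,1]$, and let $V(s)=\sum_i\lambda(i)\min\{h_i(s),\sigma\}$. The set $\{s\in[0,1):V(s)<a\}$ has measure less than $q$ in each of these cases:*

*(i) $\sigma=1$ and $a=q-q^2/2$;*

*(ii) $\sigma+q\le1$ and $a=\sigma q/(\sigma+q)$.*

With unlimited targets, case (i) matches the second part of Proposition 5 exactly, and the first part up to $O(g^{-3})$ (proven in Appendix B.7):

**Theorem 7.** *Some set of at most $n$ targets gives every group an average improvement of at least $\frac1g-\frac1{2g^2}$. Consequently, for $g\ge2$,*
$$
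\frac{2g-1}{2g^2}\le\alpha(g,\infty)\le\frac{2g-1}{2g^2-1}.
$$

With a limited budget, we face conflicting requirements. The sweep needs closely spaced candidates to use each quota with almost no loss, whereas Proposition 6 needs targets a full unit apart. We resolve this by using the unit grid only where the population is crowded, and closely spaced random candidates elsewhere. The grid costs extra targets. However, it satisfies so many groups that their unused quotas pay for it. This gives our second main result (proven in Appendix B.8):

**Theorem 8.** *For all $k\ge g\ge 2$,*
$$
\big(1-90\,g^{-1/4}\big)\,\frac{\lfloor k/g\rfloor}{k}\ \le\ \alpha(g,k)\ \le\ \frac{\lfloor k/g\rfloor}{k}.
$$
*Targets attaining the lower bound can be found in expected polynomial time.*

The purpose of this theorem is to identify the leading constant. Unless $g$ is very large, Theorem 4 gives the better bound.

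## 5 Learning the targets from samples

Suppose now that each group is an unknown distribution $P_\ell$ over initial levels. We write $b(p,T)$ for the improvement from level $p$, and set $\mathrm{SW}_\ell(T)=\mathbb E_{p\sim P_\ell}[b(p,T)]$ and $\mathrm{OPT}_\ell=\sup_{|T|\le k}\mathrm{SW}_\ell(T)$. Assume that $\mathrm{OPT}_\ell\ge\eta>0$ for all $\ell$.

To transfer Theorem 4 by additive uniform convergence, we would need accuracy of order $\eta/g$, which leads to a bound of order $kg^2/\eta^2$ samples per group. The dichotomy of Proposition 2 gives a smaller bound, because each alternative can be certified from fewer samples (proven in Appendix B.9):

**Theorem 9.** *Let $k\ge g$ and $\delta\in(0,1/2)$. Given $O\big(\frac k\eta\log\frac{k}{\eta\delta}\big)$ independent samples from each group, a polynomial time algorithm returns a set $T$ of at most $k$ targets such that, with probability at least $1-\delta$,*
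$$
\mathrm{SW}_\ell(T)\ge\frac{\lfloor k/g\rfloor}{175\,k}\,\mathrm{OPT}_\ell\qquad\text{for every }\ell .
$$

## 6 Conclusions

We have shown that one set of targets can give every group a fraction $\Theta(1/g)$ of its optimal improvement, which resolves the open problem of Ahmadi et al. (2023). We have also found the leading constant, the optimal dependence on unequal capacities, and a way to learn such targets from samples.

Some finer questions remain. We have not determined $\alpha(g,k)$ exactly for fixed $g$, and we do not expect the error term in Theorem 8 to be optimal. Our sweep also relies on the order of the real line, so skills with several dimensions would call for a different argument.

## References

- S. Ahmadi, H. Beyhaghi, A. Blum and K. Naggita. Setting fair incentives to maximize improvement. *FORC*, 2023. Numbering refers to arXiv:2203.00134.
- A. Anderson, D. Huttenlocher, J. Kleinberg and J. Leskovec. Steering user behavior with badges. *WWW*, 2013.
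- S. Ashkezari and S. Ben-David. Online learning with improving agents: Multiclass, budgeted agents and bandit learners. arXiv:2602.17103, 2026.
- I. Attias, A. Blum, K. Naggita, D. Saless, D. Sharma and M. Walter. PAC learning with improvements. *ICML*, 2025.
- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. *KDD*, 2014.
- A. Blum, K. Naggita, M. Walter and J. Wang. Revealing positive and negative role models to help people make good decisions. arXiv:2603.02495, 2026.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- E. Diana, T. Dick, H. Elzayn, M. Kearns, A. Roth, Z. Schutzman, S. Sharifi-Malvajerdi and J. Ziani. Algorithms and learning for fair portfolio design. *EC*, 2021.
- L. Dubins and E. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 1961.
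- N. Haghtalab, N. Immorlica, B. Lucier and J. Wang. Maximizing welfare with incentive-aware evaluation mechanisms. *IJCAI*, 2020.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.
- D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.
- J. Kleinberg and M. Raghavan. How do classifiers induce agents to invest effort strategically? *EC*, 2019.
- L. Rüschendorf. Random variables with maximum sums. *Advances in Applied Probability*, 1982.
- S. Tsirtsis and M. Gomez-Rodriguez. Decisions, counterfactual explanations and strategic behavior. *NeurIPS*, 2020.

## A Further related work

Work on strategic classification initially treated changes of features as gaming (Hardt et al., 2016). Later work considers real improvement, including its effect on learnability (Attias et al., 2025; Ashkezari and Ben-David, 2026) and the choice of a few role models to reveal (Blum et al., 2026). Closer to our model, Anderson et al. (2013) place badges for a single type of user, and Diana et al. (2021) choose a few risk levels for several groups of consumers. In the latter problem, an additional level never hurts, so there is competition but no interference.

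Our proofs adapt several known ideas. The sweep resembles the moving knife of Dubins and Spanier (1961), with a threshold on marginal gains as in streaming submodular maximization (Badanidiyuru et al., 2014). Selecting improvement targets by marginal gain under per-group quotas appears in Tsirtsis and Gomez-Rodriguez (2020), in a model where each individual is shown a single target. Shifted grids go back to Hochbaum and Maass (1985), and the averaging step in Appendix B.4 is a variant of the classical bound on averages of dependent uniform variables (Rüschendorf, 1982).

## B Proofs

### B.1 Proof of Theorem 1

For the first bound, give each group $k$ individuals of capacity $1$, and place all $gk$ individuals at distinct even integers. Then $\mathrm{OPT}_\ell=k$ for all $\ell$. Each target can be reached by at most one individual, so some group has at most $\lfloor k/g\rfloor$ served members.

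For the second bound, let group $g$ consist of one individual at level $0$ with capacity $1$. For $\ell<g$, let group $\ell$ consist of one individual at level $\frac{\ell-1}{g-1}$ with capacity $\kappa$. If group $g$ has positive welfare, there is a target in $(0,1]$. This target lies in $(\frac{\ell-1}{g-1},\frac{\ell}{g-1}]$ for some $\ell<g$. That group has welfare at most $1/(g-1)$, whereas $\mathrm{OPT}_\ell=\kappa$. ∎

### B.2 Proof of Proposition 2

Suppose that $z$ is added and $i$ is counted in $m_\ell(z)$. At that time there is no target in $(p_i,z)$, and all targets added later exceed $z$. Hence $i$ moves to $z$ under the final set $T$. In particular, different added targets count disjoint sets of individuals. If group $\ell$ is charged $r_\ell$ times, (a) follows.

Otherwise, the group has unused quota throughout. Fix $z\in Z$. If $z\in T$, no member of $U_\ell$ can reach $z$, and the sum in (b) is zero. If $z\notin T$, then $m_\ell(z)<\theta_\ell$. Every $i\in U_\ell$ who can reach $z$ is counted in $m_\ell(z)$, since a target in $(p_i,z)$ would serve her. This proves (b). ∎

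### B.3 Proof of Proposition 3

Fix $t\in T^*_\ell$, and let $A$ be the set of members of $U_\ell$ who move to $t$ under $T_\ell^*$. Let $z$ be the lattice point in $(t-\frac12,t]$ and let $z'=z+\frac12$. Both belong to $Z$. For $i\in A$, there are two cases.

1. If $p_i<z-\frac12$, then $i$ can reach $z$ because $z\le t$. Moreover, $t-p_i<z-p_i+\frac12<2(z-p_i)$.
2. If $p_i\ge z-\frac12$, then $0<t-p_i<z'-p_i\le1$. In particular, $i$ can reach $z'$.

Applying (b) to $z$ and $z'$ gives $\sum_{i\in A}(t-p_i)\le3\theta_\ell$. Summing over the at most $k$ targets in $T^*_\ell$ gives $\nu_\ell(U_\ell)\le3k\theta_\ell/\mathrm{OPT}_\ell=1/3$. ∎

### B.4 Proof of Theorem 4

Let $d_i(s)\in(0,\frac12]$ be the distance from $p_i$ to the first point of $s+\frac12\mathbb Z$ strictly above it. Call $s$ *good for $\ell$* if
$$
\sum_{i\in S}\nu_\ell(i)\,d_i(s)\ge\frac{r_\ell}{9k}\qquad\text{for every }S\subseteq G_\ell\text{ with }\nu_\ell(S)\ge\frac23 .
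$$

First, we show that a good shift gives group $\ell$ its guarantee. In case (a), the group has welfare at least $r_\ell\mathrm{OPT}_\ell/(9k)$. In case (b), its served members form a set $S$ with $\nu_\ell(S)\ge2/3$, by Proposition 3. All targets are lattice points, so $b_i(T)\ge d_i(s)$ for $i\in S$, and Eq. 1 gives the claim.

Next, we show that some shift is good for all groups. Draw $s$ uniformly from $[0,\frac12)$, and suppose that it is bad for $\ell$ with probability $q>0$. For each bad $s$, let $S_s$ be the first violating set in a fixed order. Let $E_i$ be the event that $s$ is bad and $i\in S_s$, and let $q_i=\Pr[E_i]$. Then $\sum_i\nu_\ell(i)q_i\ge2q/3$.

The variable $d_i(s)$ is uniform on $(0,\frac12]$. Its integral over an event of probability $q_i$ is therefore smallest when that event is $\{d_i\le q_i/2\}$, which gives $\mathbb E[d_i\mathbf 1_{E_i}]\ge q_i^2/4$. By the definition of $S_s$ and Jensen's inequality,
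$$
q\,\frac{r_\ell}{9k}\ >\ \sum_i\nu_\ell(i)\,\mathbb E[d_i\mathbf 1_{E_i}]\ \ge\ \frac14\Big(\sum_i\nu_\ell(i)q_i\Big)^2\ \ge\ \frac{q^2}{9}.
$$
Thus $q<r_\ell/k$. Since $\sum_\ell r_\ell\le k$, some shift is good for all groups.

Finally, increase this shift, possibly by zero, until some $p_i$ first lies on the lattice. No $d_j(s)$ decreases, so the shift stays good, and the lattice is now $p_i+\frac12\mathbb Z$. The bounds on $\alpha$ follow from Theorem 1 and the choice $r_\ell=\lfloor k/g\rfloor\ge k/(2g)$. ∎

### B.5 Proof of Proposition 5

We first show that $m\le M$ individuals, at consecutive levels spaced $1/M$ apart, improve in total by at most
$$
\sum_{v=0}^{m-1}\Big(1-\frac vM\Big)=m-\frac{m(m-1)}{2M} \tag{2}
$$
under any set of targets. Let $\bar p$ be their highest level, and let $j$ be the number of them who have a target in $(p_i,\bar p]$. These are the lowest $j$ individuals, and each of them has a target above her that is no higher than the $(j+1)$-th level. Their improvements are thus at most $j/M,\dots,1/M$. Since $m\le M$, these are bounded by the last $j$ terms of the sum. The other $m-j$ individuals have the same first target above them, if any. Their nonzero improvements are at most $1$ and differ by nonzero multiples of $1/M$, so their total is bounded by the first $m-j$ terms.

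Now let $q=1/g$, let $M$ be a multiple of $g$, and let $a_\ell=(\ell-1)q$. Group $\ell$ has $M$ members: a *block* of $(1-q)M$ individuals at $a_\ell$, and a *progression* with one individual at each level $a_\ell+v/M$, for $0\le v<qM$. The single target $a_\ell+1$ shows that $\mathrm{OPT}_\ell\ge M(1-q^2/2)$.

Fix any $T$. There are two cases.

1. Suppose $T\cap(0,1]=\emptyset$. Then the block of group $1$ is not served, and Eq. 2 gives $\mathrm{SW}_1(T)\le M(q-q^2/2)+O(1)$.
2. Otherwise, $T$ contains a target $\tau=a_\ell+u$ for some $\ell$ and $u\in(0,q]$. The block of group $\ell$ improves by at most $M(1-q)u$. The part of its progression below $\tau$ improves by at most $Mu^2/2+O(1)$. Applying Eq. 2 to the remaining $M(q-u)+O(1)$ members gives
$$
\mathrm{SW}_\ell(T)\le M\Big[(1-q)u+\frac{u^2}2+(q-u)-\frac{(q-u)^2}2\Big]+O(1)=M\Big(q-\frac{q^2}2\Big)+O(1).
$$

The $O(1)$ terms are bounded by absolute constants. Letting $M\to\infty$ proves both claims, since $\frac{q-q^2/2}{1-q^2/2}=\frac{2g-1}{2g^2-1}$. ∎

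### B.6 Proof of Proposition 6

View $s$ as a point of the circle $\mathbb R/\mathbb Z$ and write $|\cdot|$ for length. Suppose that $B=\{V<a\}$, which is a finite union of arcs, has $|B|\ge q$.

For $u\ge0$, we have $h_i(s+u)\le h_i(s)+u$, and hence $V(s+u)\le V(s)+u$. Therefore $B+[0,u]\subseteq\{V<a+u\}$. Passing from $B$ to $B+[0,u]$ either covers the whole circle, up to finitely many points, or shortens some complementary arc by $u$. It follows that $|\{V<a+u\}|\ge\min\{1,q+u\}$.

Each $h_i$ is uniform on $(0,1]$, so $\int_0^1(\sigma-V)\,ds=\sigma^2/2$. Also, $\int_0^a|\{V<x\}|\,dx>0$ because $|B|>0$. Thus
$$
\frac{\sigma^2}2=\int_0^\sigma|\{V<x\}|\,dx>\int_0^{\sigma-a}\min\{1,q+u\}\,du .
$$
In case (i), the right side is at least $1-a-(1-q)^2/2=1/2$. In case (ii), we have $\sigma-a=\sigma^2/(\sigma+q)$, and the right side equals
$$
q(\sigma-a)+\frac{(\sigma-a)^2}2=\frac{\sigma^2}{2}\cdot\frac{(\sigma+q)^2+q^2}{(\sigma+q)^2}>\frac{\sigma^2}2 .
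$$
Both cases give a contradiction. ∎

### B.7 Proof of Theorem 7

Apply Proposition 6(i) to the uniform distribution on each group, with $q=1/g$. The $g$ exceptional sets have total measure less than $1$, so some shift $s$ avoids them all. Let $T=\{p_i+h_i(s):1\le i\le n\}\subset s+\mathbb Z$. Then $b_i(T)=h_i(s)$ for every $i$, which proves the first claim. The second follows from $\mathrm{OPT}_\ell\le|G_\ell|$ and Proposition 5. ∎

### B.8 Proof of Theorem 8

The upper bound is in Theorem 1. For the lower bound, we may assume $90g^{-1/4}<1$. Fix a rational $\varepsilon\in[4g^{-1/4},5g^{-1/4}]$ and set
$$
r=\lfloor k/g\rfloor,\qquad \sigma=\frac1{\varepsilon g},\qquad D=\frac{\varepsilon^3g}{16}.
$$
Then $\varepsilon<1/18$, $\varepsilon^4g\ge256$ and $\sigma\le\varepsilon/2$. For an interval $I$, we write $\nu_\ell(I)$ for the weight of the individuals with $p_i\in I$. Let $\nu=\sum_\ell\nu_\ell$.

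**Step 1: choosing the candidates.** Divide the line into *slots* $[j\varepsilon,(j+1)\varepsilon)$, for $j\in\mathbb Z$. Call a slot $I$ *crowded* if $\nu(I)>D$, and let $N$ be the number of crowded slots.

Let $y$ be uniform in the upper half of an uncrowded slot. Then $[y-\sigma,y)$ lies inside that slot, and
$$\mathbb E\,\nu([y-\sigma,y))\le 2\sigma D/\varepsilon=\varepsilon/8.$$
By Markov's inequality, the points $y$ of the upper half with $\nu([y-\sigma,y))\le\varepsilon/4$ have total length at least $\varepsilon/4$. Choose one of them uniformly, independently for each uncrowded slot, and let $Z$ be the set of chosen points.

Call individual $i$ *safe* if $Z\cap(p_i,p_i+\sigma]=\emptyset$. Each individual is unsafe with probability at most $4\sigma/\varepsilon$. Let $X_\ell$ be the $\nu_\ell$-weight of the unsafe individuals. Then $4X_\ell/\varepsilon$ is a sum of independent variables in $[0,1]$, one per uncrowded slot, with total mean
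$$\mu\le16\sigma/\varepsilon^2=16/(\varepsilon^3g)\le g^{-1/4}/4.$$
For such a sum $Y$, the Chernoff bound states that $\Pr[Y\ge a]\le(e\mu/a)^a$ for $a\ge\mu$. Hence
$$
\Pr[X_\ell\ge\varepsilon]\le(e\mu/4)^4\le(e/16)^4/g<1/(2g).
$$
With probability at least $1/2$, we therefore have $X_\ell\le\varepsilon$ for all $\ell$. Fix such a set $Z$.

**Step 2: reserving a grid in the crowded regions.** Consecutive points $y<y'$ of $Z$ define a *gap* $[y,y')$. Call the gap *wide* if it contains a crowded slot, and *narrow* otherwise. Narrow gaps have length less than $2\varepsilon$. Call an individual *inner* if her level lies in a wide gap, and *outer* otherwise. Let $x_\ell$ and $x'_\ell$ be the $\nu_\ell$-weights of the safe inner and safe outer individuals, respectively, so that
$$
x_\ell+x'_\ell\ge1-\varepsilon. \tag{3}
$$

Given a shift $s$, let $T_0$ consist of both endpoints of every wide gap, together with the points of $s+\mathbb Z$ inside wide gaps. A gap with $c\ge1$ crowded slots has length less than $(c+2)\varepsilon\le c$, so it contributes at most $c+2\le3c$ points. Hence $|T_0|\le3N$.

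For any $T$ with $T_0\subseteq T\subseteq T_0\cup Z$, an inner individual in the gap $[y,y')$ improves by
$$b_i(T)=b_i(T_0)=\min\{h_i(s),\,y'-p_i\}.$$
This is at least $\min\{h_i(s),\sigma\}$ if she is safe. It is at least $\min\{h_i(s),\varepsilon/2\}$ if she lies in a crowded slot, because $y'$ is in the upper half of a later slot.

We now apply Proposition 6(ii) up to $g+1$ times, normalizing the weights and skipping any application with zero total weight.

- For each $\ell$, use $\nu_\ell$ restricted to the safe inner individuals, with cap $\sigma$ and $q=(1-\varepsilon)/g$. Since $q/\sigma\le\varepsilon$, we get $a\ge(1-2\varepsilon)/g$.
- Use $\nu$ restricted to the crowded slots, with cap $\varepsilon/2$ and $q=\varepsilon$. Here $a=\varepsilon/3$.

The exceptional sets have total measure less than $1$. Thus, we can fix $s$ such that
$$
\sum_{i\text{ inner}}\nu_\ell(i)\,b_i(T_0)\ge\frac{(1-2\varepsilon)\,x_\ell}{g}\quad\text{for all }\ell, \tag{4}
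$$
$$
\sum_\ell\sum_{i\text{ inner}}\nu_\ell(i)\,b_i(T_0)\ge\frac{\varepsilon DN}3=\frac{\varepsilon^4g}{48}N\ge5N. \tag{5}
$$

**Step 3: paying for the grid.** Call a group *settled* if the left side of Eq. 4 is at least $1/g$. By Eq. 1, such a group has welfare at least $\mathrm{OPT}_\ell/g\ge(r/k)\mathrm{OPT}_\ell$, whichever candidates are added later.

A settled group contributes at most $1$ to the left side of Eq. 5, and all other groups together contribute at most $1$. If $N\ge1$, there are thus at least $5N-1\ge3N$ settled groups. So, for every $N\ge0$, at least $3N$ groups are settled.

Run Algorithm 1 with $Z$ and $T_0$, taking $H_\ell$ to be the outer members of $G_\ell$. Give quota $0$ to the settled groups and to the groups with $x'_\ell\le\varepsilon$. Give every other group quota $r$ and threshold
$$
\theta_\ell=\frac{(x'_\ell-\varepsilon)\,\mathrm{OPT}_\ell}{(1+16\varepsilon)\,k}.
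$$
Since $r\ge1$, the output satisfies $|T|\le3N+(g-3N)r\le k$.

**Step 4: bounding the unserved weight.** Consider a group with quota $r$ for which alternative (b) holds. We claim that $\nu_\ell(U_\ell)\le x'_\ell-\varepsilon$.

We use the following observation. If $i\in U_\ell$ and $w\in[p_i,p_i+1]$, then the largest $z\in Z$ with $z\le w$ satisfies $z>w-2\varepsilon$. Indeed, $w$ lies in the gap that starts at $z$, so it suffices to check that this gap is narrow. If $z\le p_i$, the gap contains the outer individual $i$. If $z>p_i$, the unserved individual $i$ can reach $z$, so $z\notin T_0$. In both cases, the gap is narrow.

Fix $t\in T_\ell^*$, and let $A$ be the set of members of $U_\ell$ who move to $t$ under $T^*_\ell$. Assume that $A$ is nonempty, and split it according to whether $p_i\in[t-1,t-\frac12)$ or $p_i\in[t-\frac12,t)$. In a nonempty part, take the lowest individual $i$ and apply the observation with $w=p_i+1$. Every member $j$ of the part then satisfies $\frac14\le\frac12-2\varepsilon<z-p_j\le1$. By (b), the part has at most $4\theta_\ell$ members. Hence $|A|\le8\theta_\ell$.

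Next, apply the observation with $w=t$. Every member of $A$ below the resulting point $z$ can reach it, so (b) gives
$$
\sum_{i\in A}(t-p_i)\le\sum_{i\in A}\max\{z-p_i,0\}+2\varepsilon|A|\le(1+16\varepsilon)\,\theta_\ell .
$$
Summing over the at most $k$ targets in $T^*_\ell$ proves the claim.

**Step 5: adding up.** We show that every group that is not settled satisfies
$$
\sum_{i\in H_\ell}b_i(T)\ge(1-16\varepsilon)(x'_\ell-\varepsilon)\,\frac rk\,\mathrm{OPT}_\ell. \tag{6}
$$
This is trivial if $x'_\ell\le\varepsilon$, and it follows from the choice of $\theta_\ell$ in case (a). In case (b), Step 4 shows that the served safe outer individuals have $\nu_\ell$-weight at least $\varepsilon$. Each of them improves by more than $\sigma$, since narrow gaps have no targets in their interior. By Eq. 1, they improve by at least $\varepsilon\sigma\,\mathrm{OPT}_\ell=\mathrm{OPT}_\ell/g$ in total. This implies Eq. 6 because $1/g\ge r/k$.

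Finally, we add the inner improvement from Eqs. 1 and 4 to the outer improvement from Eq. 6. Using Eq. 3, we obtain
$$
\frac{\mathrm{SW}_\ell(T)}{\mathrm{OPT}_\ell}\ge(1-16\varepsilon)(x_\ell+x'_\ell-\varepsilon)\,\frac rk\ge(1-18\varepsilon)\,\frac rk\ge\big(1-90g^{-1/4}\big)\frac rk .
$$

**Running time.** Only the $O(n/\varepsilon)$ slots within distance $2$ of some individual matter. In each of them, the allowed points form a union of intervals that can be found by sorting, and Step 1 needs at most two attempts in expectation. The left sides of Eqs. 4 and 5 are nondecreasing in every $h_i(s)$. As in Appendix B.4, it therefore suffices to try $s\in\{p_1,\dots,p_n\}$. ∎

### B.9 Proof of Theorem 9

Let $\hat P_\ell$ be the empirical distribution of $m$ samples from $P_\ell$. We use the relative deviation bounds of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\Pi$, put $\zeta=(\ln\Pi(2m)+\ln(4/\delta'))/m$. Then each of the inequalities
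$$P(I)-\hat P(I)\le2\sqrt{\zeta P(I)},\qquad \hat P(I)-P(I)\le2\sqrt{\zeta\hat P(I)}$$
holds for all sets $I$ in the class with probability at least $1-\delta'$.

Unions of at most $j$ intervals have $\Pi(2m)\le(2m+1)^{2j}$. Take $\delta'=\delta/(2gk)$ and use $2\sqrt{\zeta x}\le x/2+2\zeta$. With probability at least $1-\delta$, for all $\ell$, all $j\le k$ and all unions $I$ of at most $j$ intervals,
$$
P_\ell(I)\ge\tfrac12\hat P_\ell(I)-j\xi\qquad\text{and}\qquad\hat P_\ell(I)\ge\tfrac12P_\ell(I)-j\xi, \tag{7}
$$
where $\xi=(4\ln(2m+1)+2\ln(8gk/\delta))/m$. Since $g\le k$, the stated sample size ensures $k\xi\le\eta/144$.

For any $T$ and $u\in[0,1)$, the levels that move to a given target and improve by more than $u$ form an interval. Integrating over $u$ shows that Eq. 7 also holds for the expected improvement collected by any $j$ targets of $T$. Let $O_\ell$ be the optimal average improvement under $\hat P_\ell$. It follows that $O_\ell\ge\mathrm{OPT}_\ell/2-k\xi\ge\mathrm{OPT}_\ell/4$, and hence $k\xi\le O_\ell/36$.

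The algorithm treats the samples as individuals and computes their weights $\nu_\ell$. Let $r=\lfloor k/g\rfloor$ and $a=r/(6k)$, and define $d_i(s)$ as in Appendix B.4. For a uniform shift, $\Pr[d_i(s)<a]=2a$. By Markov's inequality, the event $\nu_\ell(\{i:d_i(s)<a\})>1/3$ has probability less than $6a\le1/g$. Some shift therefore avoids these events for all groups, and, as before, such a shift can be found among the sampled levels. The algorithm runs the lattice sweep with this shift and all quotas equal to $r$. For each group, there are two cases.

1. In case (a), the $r$ targets charged to the group collect an empirical average improvement of at least $rO_\ell/(9k)$. By Eq. 7 with $j=r$,
$$\mathrm{SW}_\ell(T)\ge\frac{rO_\ell}{18k}-r\xi\ge\frac{rO_\ell}{36k}.$$
2. In case (b), Proposition 3 and the choice of shift show that samples of $\nu_\ell$-weight at least $1/3$ improve by at least $a$. Each sample has weight at most $1/(mO_\ell)$, so the set $I=\{p:b(p,T)\ge a\}$ has $\hat P_\ell(I)\ge O_\ell/3$. This set is a union of at most $k$ intervals. By Eq. 7,
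$$\mathrm{SW}_\ell(T)\ge aP_\ell(I)\ge\frac r{6k}\Big(\frac{O_\ell}6-\frac{O_\ell}{36}\Big)=\frac{5rO_\ell}{216k}.$$

Since $O_\ell\ge\mathrm{OPT}_\ell/4$, both cases give $\mathrm{SW}_\ell(T)\ge r\,\mathrm{OPT}_\ell/(175k)$. ∎
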